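# A Short Convergence Proof for On-line Variational Bayes Along Stable Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

The on-line Variational Bayes (VB) algorithm revises an approximate posterior distribution after each observation. For exponential family models with hidden variables and conjugate priors, Sato (2000) identified it as a stochastic natural gradient method for the expected free energy. For its convergence he referred to the general theory of stochastic approximation.

In this paper, we prove both statements directly. The data are independent and identically distributed, the free energy is integrable, the updates have finite variance, the Fisher matrix is nonsingular, and the learning rates satisfy the Robbins–Monro conditions. On almost every stable run, meaning one that stays in a compact set of admissible hyperparameters, the expected free energy converges and its gradient tends to zero. The key observation is that the cube of the gradient norm has absolutely summable increments. One estimate thereby replaces the martingale and excursion arguments normally used for the gradient.

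Stability is automatic for Gaussian mixtures with a proper prior, finite fourth moments and learning rates at most one. Examples show that in general stability cannot be omitted and the limit need not be a maximum.

## 1 Introduction

The VB method (Attias 1999) approximates a Bayesian posterior by maximizing a lower bound on the log evidence, called the free energy. Sato (2000) gave an on-line version, which later developed into stochastic variational inference (Hoffman et al. 2013). His main theorem says that this algorithm is a stochastic approximation for maximizing the expected free energy. It consists of an identity, that each update is a natural gradient step (Amari 1998), and a convergence assertion, for which he cites Kushner & Yin (1997).

Sato lists only the conditions on the learning rate. The general theory also requires control of the noise and stability of the iterates, and for a nonconcave objective it yields stationary points. We make these points explicit, as Cappé & Moulines (2009, Theorem 5) do for the on-line EM algorithm. Their further conditions, a moment of order greater than two and a nowhere dense set of critical values, are not needed here.

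The difficulty in a complete proof is the following. A standard Taylor estimate shows that the squared gradient norms, weighted by the learning rates, have a finite sum. This makes the gradient small along a subsequence, but does not prevent it from becoming large again infinitely often.

There are several known ways to exclude this. Kushner & Yin compare the iterates with a differential equation. Bottou (1998) applies a quasi-martingale theorem to the squared gradient norm, using a third derivative of the objective. Bertsekas & Tsitsiklis (2000) analyze excursions of the gradient norm between two levels. The simplest argument known to us is that of Orabona (2020), and Li & Milzarek (2022) give a general theorem of the same type. It separates the noise from the mean update, proves that the noise series converges by a martingale theorem, and then derives a contradiction from an infinite sequence of excursions. This scheme remains in use (Mukherjee & Liu 2026).

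In this paper, we keep the Taylor estimate and replace those three further stages by a single inequality, (3.9). The derivative of $u^3$ is $3u^2$, so the expected total variation of the cubed gradient norm is controlled by the sum already known to be finite. No cancellation of the noise is needed at this stage.

The device comes from control theory. Tao (1997) used the cube to show that a square-integrable function with bounded derivative tends to zero (see also Farkas & Wegner 2016). Our contribution is its use for the random recursion. The natural gradient identity is Sato's. We obtain it by one application of the chain rule, using a cancellation familiar from Hoffman et al. (2013).

Sections 2 and 3 contain the entire proof. The appendices examine the hypotheses and are not used in it.

## 2 Variational Bayes Method

### 2.1 Model and conjugate distributions

Let $x$ be the observed variable, $z$ the hidden variable, and $\theta\in\mathbb R^K$ the natural parameter. The model and its conjugate prior are

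$$
\begin{aligned}
P(x,z|\theta)&=\exp[r(x,z)\cdot\theta+r_0(x,z)-\Psi(\theta)],\\
P_0(\theta)&=\exp[\gamma_0(\alpha_0\cdot\theta-\Psi(\theta))-\Phi_0].
\end{aligned}\tag{2.1}
$$

Densities are taken with respect to fixed measures, all written $d\mu$. The constant $\Phi_0$ plays no role and may be set to zero for an improper prior.

Fix a nominal sample size $T>0$ and put $\gamma=T+\gamma_0$, where $\gamma_0\ge0$. The trial distributions for the parameter are

$$
Q_\alpha(\theta)=\exp[\gamma(\alpha\cdot\theta-\Psi(\theta))-\Phi(\alpha)],\qquad \alpha\in\mathcal A. \tag{2.2}
$$

Here $\Phi(\alpha)$ is the log normalizer and $\mathcal A$ is the interior of the set where it is finite.

We use the elementary fact that the log normalizer of an exponential family is smooth inside its domain, with the mean and covariance of the statistic as its first two derivatives. Thus the mean $\bar\theta=\bar\theta(\alpha)$ and covariance $V=V(\alpha)$ of $Q_\alpha$ are smooth, and

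$$
\nabla\Phi=\gamma\bar\theta,\qquad \partial\bar\theta/\partial\alpha=\gamma V. \tag{2.3}
$$

The Fisher matrix of $Q_\alpha$ in the coordinate $\alpha$ is $\gamma^2V$. Like Sato, we assume throughout that $V$ is positive definite. The set $\Theta=\bar\theta(\mathcal A)$ is then open.

For the algorithm to be defined, the function

$$
B(x,\theta)=\log\int d\mu(z)\exp[r(x,z)\cdot\theta+r_0(x,z)]=\log P(x|\theta)+\Psi(\theta) \tag{2.4}
$$

must be finite for $\theta\in\Theta$, which we also assume throughout. It is the log normalizer of $P(z|x,\theta)$. Its gradient and Hessian in $\theta$ are therefore $E_z[r|x,\theta]$ and $\mathrm{Cov}_z[r|x,\theta]$.

### 2.2 Free energy

For trial densities $Q(\theta)$ and $q(z)$, the free energy of an observation $x$ with weight $T$ is

$$
F(x,Q,q)=\int d\mu(\theta)d\mu(z)\,Q(\theta)q(z)\left[T\log\frac{P(x,z|\theta)}{q(z)}+\log\frac{P_0(\theta)}{Q(\theta)}\right]. \tag{2.5}
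$$

Take $Q=Q_\alpha$. The terms in $\Psi$ cancel because $\gamma=T+\gamma_0$. The bracket is then affine in $\theta$, so integration replaces $\theta$ by $\bar\theta$. This gives

$$
F(x,Q_\alpha,q)=F_M(x,\alpha)-T\,\mathrm{KL}\big(q\,\|\,P(\cdot|x,\bar\theta)\big),
$$

where

$$
F_M(x,\alpha)=TB(x,\bar\theta)+(\gamma_0\alpha_0-\gamma\alpha)\cdot\bar\theta+\Phi(\alpha)-\Phi_0. \tag{2.6}
$$

Since the Kullback–Leibler divergence is nonnegative, $F_M$ is the maximum over $q$. It is attained at $q=P(\cdot|x,\bar\theta)$, which is the VB E-step.

### 2.3 Natural gradient

The VB update direction for the observation $x$ is

$$
H(x,\alpha)=\frac1\gamma\Big(TE_z[r|x,\bar\theta(\alpha)]+\gamma_0\alpha_0\Big)-\alpha. \tag{2.7}
$$

Regard the right side of (2.6) as a function of the two variables $\alpha$ and $\bar\theta$. Its partial derivative in $\alpha$ is $-\gamma\bar\theta+\nabla\Phi=0$, and its partial derivative in $\bar\theta$ is $\gamma H$. By (2.3) and the chain rule,

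$$
\nabla F_M(x,\alpha)=\gamma^2V(\alpha)H(x,\alpha). \tag{2.8}
$$

Thus $H$ is the natural gradient of $F_M$. For a batch of $T$ observations, the free energy after the E-step and the batch VB step are the sample averages of $F_M$ and $H$. Averaging (2.8) therefore also gives Sato's natural gradient formula for batch VB, his Eq. (2.34).

## 3 On-line Variational Bayes Method

### 3.1 Expected free energy

Let $x(1),x(2),\dots$ be independent with a common distribution $\rho$, which need not belong to the model. We impose the following moment condition.

**(M)** For each $\theta\in\Theta$, the function $B(x,\theta)$ is $\rho$-integrable. Moreover, $E_\rho E_z[\,|r|^2\,|x,\theta]$ is bounded on compact subsets of $\Theta$.

The second requirement is equivalent to $H(x,\alpha)$ having finite variance for each $\alpha$ (Appendix A). Define

$$
L(\alpha)=E_\rho F_M(x,\alpha),\qquad h(\alpha)=E_\rho H(x,\alpha).
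$$

Since $q$ may be chosen separately for each $x$, the function $L$ is the expected free energy maximized over the hidden-variable distributions.

We have $\partial H/\partial\alpha=T\,\mathrm{Cov}_z[r|x,\bar\theta]\,V-I$. Hence (M) bounds both $E_\rho|H|^2$ and $E_\rho\|\partial H/\partial\alpha\|$ on compact subsets of $\mathcal A$. By Fubini's theorem, we may integrate this derivative and (2.8) along line segments and then average over $x$. The first integration shows that $h$ is locally Lipschitz. The second gives

$$
\nabla L(\alpha)=\gamma^2V(\alpha)h(\alpha). \tag{3.1}
$$

In particular, $\nabla L$ is locally Lipschitz. The stationary points of $L$ are exactly the fixed points of the averaged VB step $\alpha\mapsto\alpha+h(\alpha)$.

### 3.2 On-line algorithm

Given $\alpha(0)\in\mathcal A$ and deterministic learning rates $\eta(\tau)\ge0$, the on-line VB algorithm (Sato's Eq. (3.16)) is

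$$
\alpha(\tau)=\alpha(\tau-1)+\eta(\tau)H(x(\tau),\alpha(\tau-1)). \tag{3.2}
$$

The learning rates are subject to the Robbins–Monro conditions

$$
\sum_\tau\eta(\tau)=\infty,\qquad \sum_\tau\eta(\tau)^2<\infty. \tag{3.3}
$$

We call a run *stable* if all its iterates lie in some compact subset of $\mathcal A$. The subset may depend on the run.

### 3.3 Stochastic approximation and convergence

**Theorem.** *In the setting of Section 2.1, let the data be independent with distribution $\rho$, and assume (M) and (3.3).*

*(i) The algorithm is a stochastic natural gradient ascent on the expected free energy:*

$$
\alpha(\tau)-\alpha(\tau-1)=\frac{\eta(\tau)}{\gamma^2}\,V(\alpha(\tau-1))^{-1}\nabla F_M(x(\tau),\alpha(\tau-1)),\qquad E_\rho\nabla F_M=\nabla L. \tag{3.4}
$$

*(ii) On almost every stable run, $\nabla L(\alpha(\tau))\to0$ and $L(\alpha(\tau))$ converges. Every limit point of such a run is stationary. If one of them is an isolated stationary point, the run converges to it.*

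**Proof.** Part (i) follows from (2.8) and (3.1).

For (ii), fix a compact set $\mathcal K\subset\mathcal A$. It suffices to treat the runs that stay in $\mathcal K$, because there is a countable family of compact subsets of $\mathcal A$ such that every compact subset lies in one of them.

Multiply $L$ by a smooth function that equals one near $\mathcal K$ and has compact support in $\mathcal A$. Call the product $f$ and extend it by zero. Then $f$ is bounded, and $\nabla f$ is bounded and Lipschitz on $\mathbb R^K$.

Let $\beta_\tau$ be the run frozen at its first point outside $\mathcal K$. Its increment $\Delta_\tau=\beta_\tau-\beta_{\tau-1}$ is given by (3.2) when $\beta_{\tau-1}\in\mathcal K$ and is zero otherwise. Put

$$
a_\tau=\eta(\tau)\mathbf 1\{\beta_{\tau-1}\in\mathcal K\},\qquad u_\tau=|\nabla f(\beta_\tau)|.
$$

Write $E_\tau$ for expectation given $x(1),\dots,x(\tau-1)$. The positive constants $c$ and $C$ do not depend on $\tau$ or on the run, and $C$ may change from line to line. On $\mathcal K$, both $V$ and $E_\rho|H|^2$ are bounded. Hence (3.1) and the Cauchy–Schwarz inequality give

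$$
\nabla f(\beta_{\tau-1})\cdot E_\tau\Delta_\tau\ge c\,a_\tau u_{\tau-1}^2,\qquad E_\tau|\Delta_\tau|^2\le Ca_\tau^2,\qquad E_\tau|\Delta_\tau|\le Ca_\tau. \tag{3.5}
$$

*The Taylor estimate.* Since $\nabla f$ is Lipschitz, (3.5) implies

$$
E_\tau f(\beta_\tau)\ge f(\beta_{\tau-1})+c\,a_\tau u_{\tau-1}^2-C\eta(\tau)^2. \tag{3.6}
$$

Take expectations and sum over $\tau$. As $f$ is bounded,

$$
E\sum_\tau a_\tau u_{\tau-1}^2<\infty. \tag{3.7}
$$

*The cube.* The $u_\tau$ are uniformly bounded, and $|u_\tau-u_{\tau-1}|\le C|\Delta_\tau|$. The identity $v^3-u^3=3u^2(v-u)+(v+2u)(v-u)^2$ therefore gives

$$
|u_\tau^3-u_{\tau-1}^3|\le C\big(u_{\tau-1}^2|\Delta_\tau|+|\Delta_\tau|^2\big). \tag{3.8}
$$

By (3.5) and (3.7),

$$
E\sum_\tau|u_\tau^3-u_{\tau-1}^3|\le C\,E\sum_\tau\big(a_\tau u_{\tau-1}^2+\eta(\tau)^2\big)<\infty. \tag{3.9}
$$

So $u_\tau$ converges almost surely. On runs that stay in $\mathcal K$ we have $\sum a_\tau=\sum\eta(\tau)=\infty$, and (3.7) forces the limit to be zero almost surely. On these runs $u_\tau=|\nabla L(\alpha(\tau))|$. Thus the gradient tends to zero, and by continuity every limit point is stationary.

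*The remaining assertions.* By (3.6), the sequence $f(\beta_\tau)+C\sum_{t\le\tau}\eta(t)^2$ is a bounded submartingale. Every bounded submartingale converges almost surely (Doob 1953), which gives the convergence of $L(\alpha(\tau))$. Martingale theory enters the proof only here.

Finally, $E\sum|\Delta_\tau|^2<\infty$, so the steps tend to zero almost surely. Let a limit point $\alpha^*$ be an isolated stationary point. For small $\epsilon$, the shell $\epsilon\le|\alpha-\alpha^*|\le2\epsilon$ contains no stationary point, so it is visited only finitely often. Late steps are too short to jump over it. The run therefore eventually remains within $\epsilon$ of $\alpha^*$. ∎

## 4 Conclusion

We have proved Sato's theorem, with its moment and stability conditions made explicit, for every learning rate that he allows. The natural gradient formula is one application of the chain rule. The gradient vanishes along stable runs because of two finite sums, (3.7) and (3.9), and the second is bounded directly in terms of the first. No stochastic approximation theorem is invoked.

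## References

[1] Amari, S. 1998. Natural gradient works efficiently in learning. *Neural Computation*, **10**, 251–276.

[2] Attias, H. 1999. Inferring parameters and structure of latent variable models by variational Bayes. *Proc. 15th Conference on Uncertainty in Artificial Intelligence*.

[3] Bertsekas, D. P., & Tsitsiklis, J. N. 2000. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, **10**, 627–642.

[4] Bottou, L. 1998. Online learning and stochastic approximations. In D. Saad (Ed.), *On-line Learning in Neural Networks*. Cambridge University Press.

[5] Cappé, O., & Moulines, E. 2009. On-line expectation–maximization algorithm for latent data models. *Journal of the Royal Statistical Society B*, **71**, 593–613. Theorem numbering follows arXiv:0712.4273.

[6] Doob, J. L. 1953. *Stochastic Processes*. Wiley.

[7] Farkas, B., & Wegner, S.-A. 2016. Variations on Barbălat's lemma. *American Mathematical Monthly*, **123**. arXiv:1411.1611.

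[8] Hoffman, M. D., Blei, D. M., Wang, C., & Paisley, J. 2013. Stochastic variational inference. *Journal of Machine Learning Research*, **14**, 1303–1347.

[9] Kushner, H. J., & Yin, G. G. 1997. *Stochastic Approximation Algorithms and Applications*. Springer.

[10] Li, X., & Milzarek, A. 2022. A unified convergence theorem for stochastic optimization methods. *Advances in Neural Information Processing Systems 35*. arXiv:2206.03907.

[11] Mukherjee, A., & Liu, J. 2026. Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise. arXiv:2609.12119.

[12] Orabona, F. 2020. Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com.

[13] Sato, M. 2000. *On-line model selection based on the variational Bayes*. ATR Technical Report TR-H-282. Journal version: *Neural Computation*, **13** (2001), 1649–1681. Equation numbering follows the report.

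[14] Tao, G. 1997. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control*, **42**, 698.

## Appendix A

We show that the second requirement in (M) holds if and only if $E_\rho|H(x,\alpha)|^2<\infty$ for each $\alpha\in\mathcal A$. One direction is Jensen's inequality. For the other, finite variance of $H$ means that $\nabla_\theta B(x,\theta)$ is square integrable for each $\theta\in\Theta$.

Take a closed cube $D\subset\Theta$ of half-side $2\delta$, and put $Y(x)=\max_D B(x,\cdot)-\min_D B(x,\cdot)$. Since $B$ is convex in $\theta$, its maximum is attained at a vertex, and

$$
Y(x)\le \operatorname{diam}(D)\max_{v\text{ a vertex}}|\nabla_\theta B(x,v)|.
$$

Hence $E_\rho Y^2<\infty$. For $\theta$ in the concentric cube of half-side $\delta$ and each coordinate vector $e_k$,

$$
E_z[e^{\pm\delta r_k}|x,\theta]=e^{B(x,\theta\pm\delta e_k)-B(x,\theta)}\le e^{Y(x)}.
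$$

For $t\ge0$ we have $t^2\le2Y^2+2(t-Y)_+^2\le2Y^2+4e^{t-Y}$. Taking $t=\delta|r_k|$ gives

$$
\delta^2E_z[r_k^2|x,\theta]\le2Y(x)^2+8.
$$

Summing over $k$ and averaging over $x$ gives the required local bound.

## Appendix B

We check the hypotheses for Sato's learning rates and for Gaussian mixtures.

**Learning rates.** Sato sets $\eta(1)=1$ and $1/\eta(\tau)=1+\lambda(\tau)/\eta(\tau-1)$. The discount factor is either $\lambda=1$ or is given by $1-\lambda(\tau)=1/((\tau-2)\kappa+\tau_0)$, with $\kappa>0$ and $\tau_0\ge1$. In both cases $0\le\lambda\le1$ and $1-\lambda(\tau)\le b/(\tau-1)$ for some constant $b$. Induction gives $\tau/(1+b)\le1/\eta(\tau)\le\tau$, so (3.3) holds. The recursion also shows that $\eta\le1$.

**A criterion for stability.** *Assume (3.3), $\eta\le1$, and $|r(x,z)|\le R(x)$ with $E_\rho R^2<\infty$. Suppose that a closed convex set $\mathcal C\subset\mathbb R^K$ lies in $\mathcal A$ and contains $\alpha(0)$ and all the points $(Tr(x,z)+\gamma_0\alpha_0)/\gamma$. Then almost every run is stable.*

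*Proof.* The update has the form $\alpha(\tau)=(1-\eta(\tau))\alpha(\tau-1)+\eta(\tau)y_\tau$, where

$$
y_\tau\in\mathcal C,\qquad |y_\tau|\le Y_\tau:=\big(TR(x(\tau))+\gamma_0|\alpha_0|\big)/\gamma.
$$

So the run stays in $\mathcal C$, and it remains to bound it. Let $m=EY_1$ and $W_\tau=\sum_{t\le\tau}\eta(t)(Y_t-m)$. By Kolmogorov's theorem, a series of independent centered variables with summable variances converges almost surely. Hence $\sup_t|W_t|<\infty$ almost surely. The numbers $w_\tau=|\alpha(\tau)|-W_\tau$ satisfy

$$
w_\tau\le(1-\eta(\tau))w_{\tau-1}+\eta(\tau)(m-W_{\tau-1}).
$$

Thus $w_\tau\le\max(w_0,\,m+\sup_t|W_t|)$, and the run is bounded. ∎

**Gaussian mixtures.** For a finite mixture in $\mathbb R^N$, the statistic consists of the matrices $z_i\tilde x\tilde x^{\mathsf T}$, where $z_i$ indicates the component and $\tilde x=(1,x^{\mathsf T})^{\mathsf T}$. We omit one redundant entry, since $\sum z_i=1$. The natural parameter then ranges over an open set on which $Q_\alpha$ has a density, so $V$ is positive definite.

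The vector $\gamma\alpha$ corresponds affinely to a list of symmetric matrices $S_i$ whose upper left entries $n_i$ sum to $\gamma$. In the convention of Sato's Appendix C, $Q_\alpha$ is a Dirichlet–normal–Wishart distribution. It is proper exactly when $S_i\succ0$ and $n_i>N-1$ for every $i$.

Suppose the prior is proper. For small $\epsilon>0$, both the prior matrices and the initial matrices satisfy

$$
S_i\succeq\epsilon I,\qquad n_i\ge N-1+\epsilon.
$$

These inequalities define a closed convex set $\mathcal C\subset\mathcal A$. They persist when $Tz_i\tilde x\tilde x^{\mathsf T}$ is added to the prior matrices. For each $\theta$, both $|r|$ and $|B|$ are $O(1+|x|^2)$.

If $E_\rho|x|^4<\infty$, then (M) holds and the criterion applies. For learning rates at most one that satisfy (3.3), the conclusions of part (ii) therefore hold with probability one.

## Appendix C

Two examples show that the qualifications in part (ii) cannot be removed. In both, $\Psi(\theta)=\theta^2/2$, $d\mu(\theta)$ is Lebesgue measure on $\mathbb R$, $T=3$, $\gamma_0=1$ and $\alpha_0=0$. Then $Q_\alpha=N(\alpha,1/4)$, where the second argument is the variance. Both examples satisfy (M).

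**A stable run need not approach a maximum.** Let $z=\pm1$ with equal probabilities, $x|z\sim N(z\theta,1)$, and $\rho=N(0,2)$. Here $r=xz$, and

$$
H(x,\alpha)=\tfrac34x\tanh(x\alpha)-\alpha,\qquad L(\alpha)=3E_\rho\log\cosh(x\alpha)-2\alpha^2+\text{const}.
$$

The run started at $0$ stays there. Since $L''(0)=2$, this point is a strict local minimum.

**Stability is not automatic.** Let $z\sim N(\theta,1)$ and $x|z\sim N(0,e^{-z^2/2})$, and let $\rho$ be the point mass at $0$. Here $r=z$ and $P(z|0,\theta)=N(2\theta,2)$. Hence $H(0,\alpha)=\alpha/2$ and $L'(\alpha)=2\alpha$. Starting from $\alpha(0)=1$,

$$
\alpha(\tau)=\prod_{t\le\tau}\big(1+\eta(t)/2\big)\longrightarrow\infty
$$

for every learning rate satisfying (3.3), and the gradient diverges as well.
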